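# A Two-Thirds Law for Iterative Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The $M$-sparse algorithm of Blumensath and Davies decreases the approximation error whenever the dictionary has operator norm below one. Any dictionary can be rescaled to meet this condition, so it appears to cost nothing. We ask what it costs if the algorithm is also to find every $M$-sparse expansion from every initialisation. For a dictionary of $K$ atoms, we show that the smallest signal dimension permitting this is, up to absolute constants,

$$K^{2/3}\,\big(M\min\{M,\log(eK/M)\}\big)^{1/3},\qquad 1\le M\le K/2.$$

Without the norm condition, a dimension of order $M\log(eK/M)$ is known to suffice. The main result is the lower bound, which holds for every real dictionary and makes no assumption on the lengths or coherence of the atoms. Below the threshold, some exactly sparse signal has a false fixed point with a neighbourhood that the algorithm cannot leave. We also obtain the corresponding bounds for alternating projections between an affine space and the sparse vectors.

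*Math Subject Classifications.* 41A45, 65K10, 94A12.

*Keywords and Phrases.* Sparse Approximations, Iterative Thresholding, False Fixed Points, Alternating Projections.

## 1. Introduction

Redundant dictionaries are used in signal processing because a larger supply of waveforms allows shorter expansions. The same redundancy makes these expansions harder to find. We study this conflict in the noiseless model

$$x=\Phi u=\sum_{i=1}^K u_i\phi_i ,$$

where the dictionary $\Phi$ is a real $N\times K$ matrix, its columns $\phi_i$ are the atoms, and $u$ is $M$-sparse, that is, has at most $M$ non-zero entries. We always assume $1\le M\le K/2$.

We write $G=\Phi^T\Phi$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices, and an index set used as a subscript denotes a restriction. Logarithms are natural, and $c,C$ are positive absolute constants.

### 1.1 Useful Dictionary Properties

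**Definition 1 (Restricted isometry).** $\Phi$ is an $(a,\delta)$-*isometry* if

$$\big|\,\|\Phi z\|^2-a\|z\|^2\big|\le a\delta\|z\|^2\quad\text{for all $2M$-sparse } z .$$

We keep the scale $a$ explicit because a redundant dictionary of small norm has short atoms. Indeed, $\|\Phi\|\le1$ implies

$$\sum_i\|\phi_i\|^2\le N. \tag{1.1}$$

Redundancy also forces correlations. The Welch bound [9] states that unit vectors $(\psi_i)_{i\in I}$ in $\mathbb R^N$ satisfy

$$\sum_{i,j\in I}\langle\psi_i,\psi_j\rangle^2\ge |I|^2/N. \tag{1.2}$$

### 1.2 Problem Formulation

The $M$-sparse algorithm of Blumensath and Davies [1] is

$$y^{n+1}=H_M\big(y^n+\Phi^T(x-\Phi y^n)\big), \tag{1.3}$$

where $H_M$ keeps $M$ entries of largest magnitude and sets the others to zero. It is analysed in [1] under the stability condition $\|\Phi\|<1$. For an unscaled matrix $A$, this is the usual choice of a gradient step below $1/\|A\|^2$.

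One use proposed in [1] is to refine the output of another method, so the starting point is not under the algorithm's control. This suggests the following property.

**Definition 2 (Reliability).** $\Phi$ is $M$-*reliable* if, for every $M$-sparse $u$, iteration (1.3) with $x=\Phi u$ converges to $u$ from every $y^0$, however ties are broken.

Our question is: *how small can $N$ be for an $M$-reliable dictionary with $\|\Phi\|<1$?*

Without the norm condition, $N$ of order $M\log(eK/M)$ suffices [2], [3]. Those results use steps of order one with atoms of roughly unit length, for which $\|\Phi\|^2$ is at least of order $K/N$.

Fixed points for general step sizes were studied by Beck and Eldar [4] and by Cartis and Thompson [5]. The latter give conditions under which $u$ is the only fixed point and evaluate them for Gaussian matrices of proportional dimensions. For matrices with orthonormal rows, Qiu and Dogandžić [6] and Hesse, Luke and Neumann [7] prove global convergence when $\|\Phi z\|^2>\frac12\|z\|^2$ for non-zero $2M$-sparse $z$. By (1.1), this requires $N>K/2$.

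Negative results, such as those of Liu and Barber [8], construct particular problems on which thresholding fails. We know of no earlier lower bound, valid for all dictionaries, that detects the effect of the stability condition. We prove the following.

**Theorem 1.** *Let*

$$\ell=\min\{M,\log(eK/M)\},\qquad N_0=(K^2M\ell)^{1/3}.$$

1. *If $N<cN_0$ and $\|\Phi\|<1$, then there are an $M$-sparse $u$ and an open ball, at positive distance from $u$, which iteration (1.3) with $x=\Phi u$ maps into itself. In particular, $\Phi$ is not $M$-reliable.*
2. *If $N\ge CN_0$, then there is an $M$-reliable $N\times K$ dictionary with $\|\Phi\|<1$, for which the convergence is linear.*

### 1.3 Paper Overview

Section 2 contains the lower bound.

- We describe false fixed points without reference to a signal.
- We prove the explicit bound $N\ge\frac18(K^2M)^{1/3}$ by an exchange argument.
- We obtain the remaining factor $\ell^{1/3}$ by a probabilistic and topological construction.

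Section 3 contains the upper bound, which is the easier half and is close in spirit to [5].

- We give a condition for global linear convergence with short atoms.
- We verify it for two families of dictionaries.

Section 4 treats alternating projections. Sections 2 and 3 each open with an informal digest. Short arguments accompany the statements, and the longer proofs are in the appendices.

## 2. A lower bound for every stable dictionary

Throughout this section $\|\Phi\|<1$ and $\eta=N/K$.

### 2.1 Digest: Where the Exponent Comes From

Suppose that $x$ is a sum of $M$ atoms with coefficients $\pm1$ and that the algorithm has fitted $M$ wrong atoms. By (1.1), the gradient at a missing atom is typically at most of order $\eta$. By (1.2), a wrong atom should receive a coefficient of order at least $\sqrt{M/N}$. Choosing the most correlated wrong atoms should raise this to $\sqrt{M\ell/N}$.

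A missing atom enters only if its gradient beats a retained coefficient. Recovery should therefore require $N/K\gtrsim\sqrt{M\ell/N}$, which is $N\gtrsim N_0$.

This reasoning is only a guide. Least squares coefficients need not resemble correlations, and a dictionary may contain long atoms whose gradients dislodge the wrong support. A fixed point requires control of all $K$ gradient entries at once.

### 2.2 Specifying the False Fixed Points

**Definition 3 (Trap).** A *trap* is a vector $h\ne0$ together with a set $S$ of $M$ indices such that $(Gh)_S=0$ and

$$\big|\{i\in S:|h_i|>\|Gh\|_\infty\}\big|\ \ge\ |\operatorname{supp}h\setminus S|. \tag{2.1}$$

**Lemma 1.** *If $\Phi$ has a trap, then the conclusion of theorem 1(1) holds. If $\Phi$ has no trap, then any $2M$ atoms are linearly independent, and so $N\ge2M$.*

*Proof.* Given a trap, let $g=Gh$ and let $A$ be the set on the left of (2.1). Define $y$ to equal $-h$ on $A$, $1+\|g\|_\infty$ on $S\setminus A$, and zero elsewhere. Then $u=y+h$ vanishes on $A$, so it is $M$-sparse by (2.1). Also $u\ne y$. For $x=\Phi u$ and any $y'$,

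$$y'+\Phi^T(x-\Phi y')=y+g+(I-G)(y'-y).$$

The entries of $y+g$ on $S$ are strictly larger in magnitude than those off $S$. Hence $H_M$ selects $S$ when $y'$ is close to $y$. The next iterate then differs from $y$ by the restriction of $(I-G)(y'-y)$ to $S$. Since $\|I-G\|\le1$, all sufficiently small balls about $y$ are invariant.

If $\Phi h=0$ for a non-zero $2M$-sparse $h$, choose $S$ to contain as much of $\operatorname{supp}h$ as possible. This gives a trap. □

### 2.3 Bounds on the Lengths of the Atoms

**Lemma 2.** *Suppose that $\Phi$ has no trap. Let $J$ be a set of at least $2M$ indices with $\|\phi_j\|^2\le a\le1/16$ for $j\in J$. Let $w$ have entries $\pm1$ on a set $B\subset J$ of size $M$ and vanish elsewhere. Then there is $g$ in the range of $\Phi^T$ with*

$$g_B=w_B,\qquad |g_k|\le4a\quad(k\in J\setminus B).$$

The proof is in appendix A. It uses optimality under single exchanges, as in [4], with a penalty that deals with the long atoms. We combine the lemma with an averaging argument familiar from the theory of widths [10].

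**Lemma 3.** *If $\Phi$ has no trap and at least $2N$ atoms have squared length at most $a\le1/16$, then $M\le32a^2N$.*

*Proof.* Let $J$ index these atoms. By lemma 1, $|J|\ge2M$. Let $P$ be the orthogonal projection of $\mathbb R^J$ onto the range of $\Phi_J^T$. Averaging over supports and signs gives a vector $w$ as in lemma 2 with $\|Pw_J\|^2\le MN/|J|$. For the corresponding $g$,

$$M^2=\langle Pw_J,g_J\rangle^2\le\frac{MN}{|J|}\big(M+16a^2|J|\big)\le\frac{M^2}2+16a^2MN.\qquad□$$

**Theorem 2.** *If $\Phi$ has no trap, then $N\ge\frac18(K^2M)^{1/3}$. If moreover $\eta\le1/32$, then*

$$M\le128\,\eta^3K. \tag{2.2}$$

*Proof.* By (1.1), at least $K/2$ atoms have squared length at most $2\eta$. If $\eta\le1/32$, lemma 3 gives (2.2), that is, $N^3\ge K^2M/128$. Otherwise $N\ge2M$ gives $N^3\ge2M(K/32)^2=K^2M/512$. □

### 2.4 The Logarithmic Factor

Traps with a single missing atom give bounds on individual correlations.

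**Lemma 4.** *Suppose that $\Phi$ has no trap. Let $P$ be the orthogonal projection onto the span of any $M-1$ atoms, and let $\tilde G=\Phi^T(I-P)\Phi$. Then*

$$|\tilde G_{kj}|\le\tilde G_{jj}\quad\text{for all }k,j,\qquad |\tilde G_{ij}|\le\frac{\tilde G_{ii}\tilde G_{jj}}{1-\tilde G_{ii}}\quad\text{for }i\ne j .$$

This is proved in appendix B. Lemmas 3 and 4 show that a dictionary without traps, if close to the bound of theorem 2, contains a large incoherent sub-dictionary with atoms of comparable length. Working inside it, we prove the following in appendix C.

**Theorem 3.** *There are absolute constants $\eta_0,C_1>0$ such that, if $\Phi$ has no trap and $\eta\le\eta_0$, then*

$$M\min\{M,\log(1/\eta)\}\le C_1\eta^3K.$$

*Proof of theorem 1(1).* By lemma 1, it suffices to show that $M\ell\le C\eta^3K$ whenever $\Phi$ has no trap.

If $\eta>\eta_0$, this follows from $M\ell\le K$. If $\eta\le\eta_0$ and $\log(eK/M)\le6\log(1/\eta)$, it follows from theorem 3. In the remaining case $M/K<e\eta^6$, and the inequality $s\log(e/s)\le2\sqrt s$ on $(0,1]$ gives $M\ell\le2\sqrt e\,\eta^3K$. □

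## 3. Dictionaries that attain the bound

### 3.1 Digest: Matching the Distortion to the Scale

When atoms have squared length about $a$, a relative distortion $\delta\le a/2$ guarantees recovery. Tight frames allow $a$ of order $N/K$. Random frames have $\delta$ of order $\sqrt{M\log(eK/M)/N}$, and mutually unbiased bases have $\delta\le2M/\sqrt N$. These two estimates produce the two terms in $\ell$.

### 3.2 Convergence

**Lemma 5.** *Let $\|\Phi\|\le1$ and let $\Phi$ be an $(a,\delta)$-isometry with $0<a\le1/2$ and $\delta\le a/2$. Then $\Phi$ is $M$-reliable. More precisely, for $M$-sparse $u$, $x=\Phi u$ and $n\ge1$,*

$$\|x-\Phi y^{n+1}\|^2\le(1+a^3/120)^{-1}\|x-\Phi y^n\|^2 .$$

The proof is in appendix D.

### 3.3 Two Constructions

Let $\Phi_0$ have orthonormal rows spanning a uniformly random $N$-dimensional subspace of $\mathbb R^K$. Concentration for random projections [19] and the covering argument of [18, Theorem 9.11] give the following standard fact. If $0<\delta<1$ and $N\ge C\delta^{-2}M\log(eK/M)$, then $\Phi_0$ is an $(N/K,\delta)$-isometry with probability at least $1-e^{-M}$. In particular, we may take

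$$\delta=\frac N{4K}\qquad\text{when}\qquad N^3\ge CK^2M\log(eK/M). \tag{3.1}$$

*Proof of theorem 1(2).* Zero rows may be appended, so it suffices to find one suitable dimension $N\le CN_0$. If the dimension chosen below exceeds $K/2$, we use instead the $K\times K$ matrix $I/\sqrt2$, to which lemma 5 applies.

If $\ell=\log(eK/M)$, take the least $N$ allowed in (3.1) and apply lemma 5 to $\Phi_0/\sqrt2$.

If $\ell=M$, let $N$ be the least power of $4$ with $N^3\ge256K^2M^2$. In this dimension there are $N/2+1$ real orthonormal bases such that vectors from different bases have inner product $\pm N^{-1/2}$ [20]. Put $k=\lceil K/N\rceil\le2K/N\le N/2$. Take $K$ vectors from $k$ of the bases and divide them by $\sqrt{2k}$. Then $\|\Phi\|^2\le1/2$ and $a=1/(2k)\ge N/(4K)$. Gershgorin's theorem gives

$$\delta\le 2M/\sqrt N\le N/(8K)\le a/2,$$

so lemma 5 applies. □

## 4. Consequences for alternating projections

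Let $A$ be an $N\times K$ matrix of rank $N$. Alternating projection between $\{y:Ay=Au\}$ and the $M$-sparse vectors is iteration (1.3) for the dictionary $\Phi=(AA^T)^{-1/2}A$, which has norm one [6], [7]. As in [7], a point is called fixed if it is one of its own possible successors.

**Corollary 1.**

1. *If $N<cN_0$, then for every $A$ there is an $M$-sparse $u$ for which alternating projections have a fixed point other than $u$.*
2. *If $C(K^2M\log(eK/M))^{1/3}\le N\le K/2$ and $A$ has independent standard Gaussian entries, then with probability at least $1-e^{-M}$ the method converges linearly to $u$ for every $M$-sparse $u$ and every start.*

*Proof.* For each $t\in(0,1)$, the proof of theorem 1(1) gives a trap $(h_t,S)$ for $t\Phi$, which we normalise by $\|h_t\|=1$. Choose a sequence $t\uparrow1$ along which $h_t$ converges and $S$ and both sets in (2.1) are constant. The limit is non-zero and satisfies definition 3 with $\ge$ in place of $>$. The construction in lemma 1 then gives a fixed point $y\ne u$.

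The second part follows from (3.1) and lemma 5, because the row space of $A$ is uniformly distributed. □

The two bounds have the same order whenever $M\ge\log(eK/M)$.

## 5. Conclusion

Rescaling a dictionary to have norm below one leaves the sparse approximation problem unchanged, but it limits what thresholding can guarantee. The dimension needed for recovery from every initialisation grows like $K^{2/3}$ rather than $\log K$, and theorem 1 determines its order for every $M\le K/2$. Even for $M=1$, a stable and reliable dictionary in $\mathbb R^N$ has at most $O(N^{3/2})$ atoms. No choice of atom lengths and no preconditioning of the rows avoids this limit.

The theorem is a worst-case statement over signals and starting points, and we have not optimised the constants. It does not cover initialisation at zero, or the second strategy of [1], in which $M$ is increased gradually. It does show that, below the threshold, a uniform recovery guarantee for (1.3) must use either the initialisation or a longer step.

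## A. Proof of lemma 2

Minimise

$$\|\Phi h\|^2-2\langle w,h\rangle+|S\setminus J|$$

over sets $S$ of size $M$ disjoint from $B$ and vectors $h$ supported on $S\cup B$. A minimiser exists because any $2M$ atoms are independent. It satisfies $g_B=w_B$ and $g_S=0$, where $g=Gh$.

For $i\in S$ and $k\notin S\cup B$, exchange $i$ for $k$ and replace $h$ by $h-h_ie_i+te_k$. Minimality gives, for every real $t$,

$$0\le\|t\phi_k-h_i\phi_i\|^2+2tg_k+\mathbf 1_{k\notin J}-\mathbf 1_{i\notin J}. \tag{A.1}$$

Suppose that some $i\in S\cap J$ has $|h_i|\le2$. For $k\in J\setminus(S\cup B)$, taking $t=\pm2$ gives $4|g_k|\le16a$. The lemma follows in this case.

Suppose instead that $|h_i|>2$ throughout $S\cap J$. We show that $(h,S)$ is a trap. If $i\in S\setminus J$, there is some $k\in J\setminus(S\cup B)$, because $|J|\ge2M$. Then (A.1) with $t=0$ gives $h_i^2\|\phi_i\|^2\ge1$, so $|h_i|>1$. Thus

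$$\theta:=\min_{i\in S}|h_i|>1.$$

Let $i$ attain this minimum, let $k\notin S\cup B$, and take $t=\pm\theta$ in (A.1). If $i\notin J$, then

$$2\theta|g_k|\le2\theta^2\|\Phi\|^2<2\theta^2.$$

If $i\in J$, then $\theta>2$ and $\|\phi_i\|\le1/4$, so

$$2\theta|g_k|\le\tfrac{25}{16}\theta^2+1<2\theta^2 .$$

Since $|g_j|=1<\theta$ on $B$, we have $\|g\|_\infty<\theta$. All $M$ indices of $S$ therefore count on the left of (2.1), while the right side is at most $M$. This is a trap, a contradiction. □

## B. Proof of lemma 4

Let $T$ index the $M-1$ atoms and put $\tilde\phi_k=(I-P)\phi_k$. Rows and columns of $\tilde G$ indexed by $T$ vanish, so we consider only indices outside $T$. For these, $\tilde\phi_k\ne0$ by lemma 1.

For $i\ne j$, put $Q=\tilde G_{ij}/\tilde G_{ii}$ and $r=\tilde\phi_j-Q\tilde\phi_i$. Then $r=\Phi h$ for a vector $h$ supported on $T\cup\{i,j\}$ with $h_j=1$ and $h_i=-Q$. The vector $g=Gh$ has entries $\tilde G_{kj}-Q\tilde G_{ki}$ and vanishes on $S=T\cup\{i\}$. Since $(h,S)$ is not a trap,

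$$|Q|\le\|g\|_\infty. \tag{B.1}$$

Fix $j$, and first choose $i\ne j$ to maximise $|\tilde G_{ij}|/\|\tilde\phi_i\|$. This choice minimises $\|r\|$. Hence, for $k\notin T\cup\{i,j\}$ and real $t$,

$$0\le\|\tilde\phi_j-t\tilde\phi_k\|^2-\|r\|^2=\|Q\tilde\phi_i-t\tilde\phi_k\|^2-2tg_k .$$

If $Q\ne0$, taking $t=\pm Q$ gives $|g_k|<|Q|$. So (B.1) forces $|Q|\le|g_j|=\|r\|^2\le\tilde G_{jj}$. The bound $|Q|\le\tilde G_{jj}$ also holds if $Q=0$. By the choice of $i$, for all $k\ne j$,

$$|\tilde G_{kj}|\le\|\tilde\phi_k\|\,\|\tilde\phi_i\|\,|Q|\le\tilde G_{jj}.$$

This proves the first claim. For arbitrary $i\ne j$, it turns (B.1) into $|Q|\le\tilde G_{jj}+|Q|\tilde G_{ii}$, which is the second. □

## C. Proof of theorem 3

We construct a sphere of sparse signals, each unusually well correlated with many wrong atoms. We fit about $M$ of these atoms, continuously in the signal, so that only a few gradient entries are too large. The Borsuk–Ulam theorem then supplies a signal for which none is too large.

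Several of the ingredients are classical. The logarithmic gain from atypical rows goes back to Erdős and Spencer [11]. Random selection followed by factorisation is the method of Bourgain and Tzafriri [13]. The pigeonhole step comes from discrepancy theory [12], and the sphere is found as in Milman's proof of Dvoretzky's theorem [21].

### C.1 Tools

We use five published results.

**(T1)** (Rudelson and Vershynin [14].) Let $A$ be symmetric with zero diagonal and rows $A_i$. If $W$ contains each index independently with probability $\alpha$, then

$$\mathbb E\|A_{WW}\|_{\infty\to1}\le C\Big(\alpha^2\|A\|_{\infty\to1}+\alpha^{3/2}\sum_i\|A_i\|\Big).$$

The statement in [14] uses the cut norm, which is within a factor four of $\|\cdot\|_{\infty\to1}$.

**(T2)** (Grothendieck factorisation [15].) For every real matrix $A$ there are probability vectors $\lambda,\lambda'$ such that, for all $z,z'$,

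$$|\langle z,Az'\rangle|\le2\|A\|_{\infty\to1}\Big(\sum_i\lambda_iz_i^2\Big)^{1/2}\Big(\sum_j\lambda'_jz_j'^2\Big)^{1/2}.$$

**(T3)** (Bennett's inequality [16].) Let $X$ be a sum of independent centred variables, each bounded in magnitude by $b$, with $\mathbb EX^2\le\nu$. Then $\mathbb P(|X|\ge t)\le2(e\nu/(bt))^{t/b}$ for $t>0$.

**(T4)** (Gaussian concentration [16].) If a closed set has standard Gaussian measure at least $e^{-H}$, then a standard Gaussian vector lies farther than $\sqrt{2H}+s$ from it with probability at most $e^{-s^2/2}$.

**(T5)** (Borsuk–Ulam [17].) Every continuous odd map from the sphere $\mathbb S^m$ to $\mathbb R^m$ has a zero.

We also need a lower bound on tail probabilities that allows for rare, large summands.

**Lemma C.1.** *Let $q\ge6$ be an integer and $\gamma>0$. Let $X_j$ be finitely many independent symmetric variables with*

$$|X_j|\le\gamma,\qquad \mathbb EX_j^2\le\gamma^2/q^2,\qquad\sum_j\mathbb EX_j^2\ge9\gamma^2/q.$$

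*Then $\mathbb P(|\sum_jX_j|\ge\gamma)\ge e^{-2q}$.*

*Proof.* Rescale so that $\gamma=q$. Greedily form $q$ disjoint groups, each of total variance between $8$ and $9$. If $Y$ is a group sum with variance $\nu$, then $\mathbb EY^4\le3\nu^2+q^2\nu\le2q^2\nu$. Hence

$$\mathbb E\min\{Y^2,q^2\}\ge\mathbb EY^2-\frac{\mathbb EY^4}{4q^2}\ge\frac\nu2\ge4 .$$

There must be an $s\in[1,q]$ with $\mathbb P(Y\ge s)\ge e^{-s}$. Otherwise the left side would be at most $1+\int_1^\infty4se^{-s}\,ds=1+8/e<4$.

Take groups until their values of $s$ first add up to at least $q$. This total is below $2q$, so the chosen group sums add up to at least $q$ with probability at least $e^{-2q}$. Independently, the sum of all other variables is non-negative with probability at least $1/2$. Adding the symmetric lower tail completes the proof. □

### C.2 A Regular Sub-dictionary

Put $L=\log(1/\eta)$ and $C_1=10^{11}$. Suppose, for a contradiction, that $\Phi$ has no trap and

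$$M\min\{M,L\}>C_1\eta^3K=C_1\eta^2N. \tag{C.1}$$

From now on $\eta$ is below a sufficiently small absolute constant. All asymptotic notation refers to $\eta\to0$ and is uniform in $\Phi$, $K$ and $M$. By (2.2) and (C.1),

$$\eta^3/L\le M/K\le128\eta^3,\qquad\min\{M,L\}>C_1/128. \tag{C.2}$$

Write $d_j=\|\phi_j\|$, fix $P$ as in lemma 4, and let

$$J=\{j:\ \eta/L<d_j^2\le2\eta,\ \ \|P\phi_j\|^2\le8M/K\}.$$

At least $K/2$ atoms have $d_j^2\le2\eta$. Fewer than $2N$ have $d_j^2\le\eta/L$, since otherwise lemma 3 would give $M\le32\eta^3K/L^2$, contrary to (C.2). At most $K/8$ fail the last condition, since $\sum_j\|P\phi_j\|^2\le M$. Thus $|J|\ge K/4$.

Now $G_{kj}-\tilde G_{kj}=\langle P\phi_k,P\phi_j\rangle$. For $j\in J$, its magnitude is at most $32\eta^{3/2}\le d_j^2$. If also $k\in J$, it is at most $1024\eta^3\le d_k^2d_j^2$. Lemma 4 therefore gives $|G_{kj}|\le2d_j^2$ for $j\in J$ and all $k$, and $|G_{ij}|\le3d_i^2d_j^2$ for distinct $i,j\in J$.

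Let $\Psi$ have columns $\psi_j=\phi_j/d_j$, $j\in J$, and define

$$E=\Psi^T\Psi-I,\qquad D=\eta^{-1/2}\Phi^T\Psi .$$

The matrix $E$ has zero diagonal, and $D$ has a row for each of the $K$ atoms. The preceding estimates and $\|\Psi\|^2\le L/\eta$ give

$$|E_{ij}|\le6\eta,\qquad\|E\|\le L/\eta,\qquad\sum_jE_{ij}^2\le L/\eta, \tag{C.3}$$

$$|D_{kj}|\le3,\qquad\sum_jD_{kj}^2\le Ld_k^2/\eta^2. \tag{C.4}$$

Call $i\in J$ *active* if $\sum_jE_{ij}^2\ge1/(16\eta)$. Applying (1.2) to the inactive indices shows that there are at most $N+K/16\le K/8$ of them. So at least $K/8$ indices are active.

### C.3 A Nearly Orthonormal Subset

Set

$$n=\eta^{-0.1}M,\qquad\alpha=n/K,\qquad\beta=M/(20n),\qquad\delta=\eta^{0.9}.$$

By (C.2), the ratio $n/N=\alpha/\eta$ lies between $\eta^{1.9}/L$ and $128\eta^{1.9}$.

Let $b_j$ be Bernoulli variables with mean $\beta$, and let $\tau_j$ be standard Gaussian variables clipped to $[-1,1]$, all independent. For $V\subset J$ define

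$$\Delta(V)=\mathbb E\sum_{k=1}^K\Big(\Big|\sum_{j\in V}D_{kj}b_j\tau_j\Big|-9\Big)_+ .$$

By Jensen's inequality, $\Delta$ is non-decreasing under inclusion.

**Lemma C.2.** *There are sets $U'\subset U\subset J$ with $|U|\le2n$ and $|U'|\ge n/20$ such that*

$$\|E_{UU}\|\le\delta,\qquad\Delta(U)\le\eta^{0.9}M,\qquad\sum_{j\in U}E_{ij}^2\ge\frac n{64N}\quad(i\in U').$$

*Proof.* Let $W$ contain each index of $J$ independently with probability $\alpha$, and put $R_i=\sum_{j\in W}E_{ij}^2$. We claim that each of the following holds with probability $1-o(1)$.

- (a) $|W|\le2n$, and at least $0.08n$ indices $i\in W$ have $R_i\ge n/(32N)$.
- (b) $\sum_{i\in W}R_i^2\le nL^3(n/N)^2$.
- (c) $\|E_{WW}\|_{\infty\to1}\le nL\eta^{0.95}$.
- (d) $\Delta(W)\le\eta^{0.9}M$.

The variable $R_i$ is independent of the event $i\in W$. By (C.3), it satisfies $\mathbb ER_i\le Ln/N$ and $\operatorname{Var}R_i\le36\eta^2\mathbb ER_i$. For active $i$ we have $\mathbb ER_i\ge n/(16N)$, so $\mathbb P(R_i<n/(32N))=o(1)$. Chebyshev's inequality also shows that, with probability $1-o(1)$, the set $W$ has at most $2n$ elements and at least $n/10$ active ones. Markov's inequality now gives (a). It gives (b) as well, since $\mathbb ER_i^2\le2(Ln/N)^2$.

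By (T1) and (C.3),

$$\mathbb E\|E_{WW}\|_{\infty\to1}\le Cn\big(Ln/N+\sqrt{Ln/N}\big)=O(n\sqrt L\,\eta^{0.95}),$$

which gives (c).

For (d), include the randomness of $W$ in the sum $X_k=\sum_{j\in W}D_{kj}b_j\tau_j$. By (C.4), its summands are bounded by $3$ and its variance is at most $\nu_k=7L\eta d_k^2\le1$. By (T3), $\mathbb P(|X_k|\ge t)\le2(\nu_k/t)^3$ for $t\ge9$. Integrating and using (1.1) and (C.2), we get

$$\mathbb E\Delta(W)\le\sum_k\nu_k^3\le(7L\eta)^3N=O(L^4\eta M).$$

This gives (d).

Fix $W$ satisfying (a)–(d) and apply (T2) to $E_{WW}$. Let $W_0$ consist of the indices with $\max\{\lambda_i,\lambda_i'\}>L^5/n$, and put $U=W\setminus W_0$. Then

$$|W_0|\le2n/L^5,\qquad\|E_{UU}\|\le2L^6\eta^{0.95}\le\delta,\qquad\Delta(U)\le\Delta(W).$$

By symmetry of $E$, the Cauchy–Schwarz inequality and (b),

$$\sum_{i\in W}\sum_{j\in W_0}E_{ij}^2=\sum_{j\in W_0}R_j\le\frac{\sqrt2\,n}L\cdot\frac nN .$$

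Thus only $o(n)$ of the rows in (a) are deleted or lose more than $n/(64N)$ from their sum. The remaining ones form $U'$. □

### C.4 Choosing the Missing Atoms

Set

$$\gamma=80\eta,\qquad q=\lfloor\min\{M,L\}/40\rfloor,\qquad p=e^{-2q}.$$

Then $q\ge6$ and $p\ge\max\{\eta^{0.05},e^{-M/20}\}$. Let $B=\{j\in U:b_j=1\}$. Let $\tau'$ be an independent copy of $\tau$, and define $\xi_j=(\tau_j-\tau_j')/2$ for $j\in B$. Vectors indexed by subsets of $J$ are extended by zero.

For $i\in U'$, the entry $(E\xi)_i$ is a sum of the independent symmetric variables $E_{ij}b_j(\tau_j-\tau'_j)/2$, $j\in U$. Each is bounded by $6\eta$ and has variance at most $36\eta^2\beta\le\gamma^2/q^2$. Since $\mathbb E\tau_j^2\ge1/4$, the total variance is at least

$$\frac\beta8\cdot\frac n{64N}=\frac M{10240N}\ge\frac{9\gamma^2}q ,$$

where the last step uses (C.1) and $q\ge\min\{M,L\}/80$. Lemma C.1 gives $\mathbb P(|(E\xi)_i|\ge\gamma)\ge p$.

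It follows that, with probability at least $p/2$, at least $p|U'|/2\ge4M$ indices of $U'$ satisfy $|(E\xi)_i|\ge\gamma$. Hence, with probability at least $p/4$ over $B$, this event has conditional probability at least $p/4$.

We impose two more conditions on $B$. As $\mathbb E|B|\le M/10$, Chernoff's bound gives $\mathbb P(|B|>M/2)\le e^{-M/4}<p/10$. Next, the quantity

$$\mu(B)=\mathbb E_\tau\sum_k\big(|(D\tau_B)_k|-9\big)_+$$

has mean $\Delta(U)$, so it exceeds $\eta^{0.7}M$ with probability at most $\eta^{0.2}<p/10$. We can therefore fix $B$ such that

$$|B|\le M/2,\qquad\mu(B)\le\eta^{0.7}M,\qquad\mathbb P(\mathcal A_1)\ge\eta^{0.05}/4, \tag{C.5}$$

where $\mathcal A_1$ is the event that $|(E\xi)_i|\ge\gamma$ for at least $3M$ indices of $U\setminus B$.

### C.5 A Sphere of Signals

Put $m=\lfloor\eta^{0.7}M\rfloor$ and consider the symmetric compact convex set

$$\mathcal K=\{w\in[-1,1]^B:\|Dw\|_\infty\le10\}.$$

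**Lemma C.3.** *There is an odd Lipschitz map $w:\mathbb S^m\to\mathcal K$ such that, for every $\sigma\in\mathbb S^m$, at least $2M$ indices $i\in U\setminus B$ satisfy $|(Ew(\sigma))_i|\ge\gamma/2$.*

*Proof.* The vector $\xi$ is an odd $1$-Lipschitz function $\xi(z)$ of a standard Gaussian vector $z\in\mathbb R^{2|B|}$. We regard $\mathcal A_1$ and $\mathcal A_2=\{z:\xi(z)\in\mathcal K\}$ as closed subsets of this space.

Round the entries of $D\tau_B/20$ to nearest integers, with ties towards zero, and call the result $Z$. Define $Z'$ from $\tau'$ in the same way. Then $|Z_k|\le(|(D\tau_B)_k|-9)_+$, so $\mathbb E\|Z\|_1\le\eta^{0.7}M$. Moreover, $Z=Z'$ implies $\xi\in\mathcal K$.

First suppose that $M<\eta^{-1/2}$. Then $m=0$, and $Z=Z'=0$ with probability at least $1-2\eta^{0.2}$. By (C.5), there is a point $z\in\mathcal A_1\cap\mathcal A_2$. Set $w(\pm1)=\pm\xi(z)$.

Now suppose that $M\ge\eta^{-1/2}$, and put $s=2(m+1)$. With probability at least $1/2$ we have $\|Z\|_1\le s$. The number of integer vectors with this property is at most

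$$\binom{2K+s}s\le(3eK/s)^s=e^{O((m+1)L)},$$

because $K/s\le L\eta^{-3.7}$. By the Cauchy–Schwarz inequality, $\mathbb P(Z=Z')\ge e^{-O((m+1)L)}$. Thus both $\mathcal A_1$ and $\mathcal A_2$ have measure at least $e^{-O((m+1)L)}$.

Let $\rho=\eta^{0.2}\sqrt M$. Since $m+1\le2\eta^{1/2}M$, we have $(m+1)L=o(\rho^2)$. By (T4), a Gaussian vector is within $\rho$ of both sets, except with probability at most $2e^{-\rho^2/8}$.

Let $\Gamma$ be a standard Gaussian $2|B|\times(m+1)$ matrix, and take an $\eta$-net of $\mathbb S^m$ with at most $(3/\eta)^{m+1}$ points. With probability $1-o(1)$, the matrix $\Gamma$ maps every net point to within $\rho$ of both sets. Also $\mathbb E\|\Gamma\|\le\sqrt{2|B|}+\sqrt{m+1}\le2\sqrt M$, so $\|\Gamma\|\le4\sqrt M$ with probability at least $1/2$. Fix $\Gamma$ with both properties. Then $\Gamma\sigma$ is within $2\rho$ of both sets for every $\sigma\in\mathbb S^m$.

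Let $w(\sigma)$ be the point of $\mathcal K$ nearest to $\xi(\Gamma\sigma)$. This map is odd and Lipschitz. Closeness to $\mathcal A_2$ gives $\|w(\sigma)-\xi(\Gamma\sigma)\|\le2\rho$. Hence $\|w(\sigma)-\xi(z)\|\le4\rho$ for some $z\in\mathcal A_1$. On $U$, the vectors $Ew(\sigma)$ and $E\xi(z)$ then differ in norm by at most $4\delta\rho=4\eta^{1.1}\sqrt M$. Fewer than $M$ of their entries can differ by more than $\gamma/2$, which proves the lemma. □

### C.6 Constructing the Trap

Put $V=U\setminus B$ and $t(\sigma)=(Ew(\sigma))_V$. The map $t$ is odd and Lipschitz, and $\|t\|\le\delta\sqrt{M/2}$.

*Selecting the wrong atoms continuously.* For any $m+1$ indices of $V$, the corresponding values $|t_i(\sigma)|$ trace out a null set in $\mathbb R^{m+1}$, because they form a Lipschitz image of $\mathbb S^m$. We can therefore choose thresholds $\gamma_i\in[\gamma/4,\gamma/3]$ so that, for every $\sigma$, at most $m$ of the equations $|t_i(\sigma)|=\gamma_i$ hold. By compactness, there is $\kappa\in(0,\gamma/6]$ such that, for every $\sigma$, at most $m$ indices satisfy $\big||t_i(\sigma)|-\gamma_i\big|\le\kappa$.

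Order $V$ and define the continuous even functions

$$\chi_i=\min\Big\{1,\frac{(|t_i|-\gamma_i)_+}\kappa\Big\},\qquad\omega_i=\min\Big\{\chi_i,\Big(M+m+1-\sum_{j<i}\chi_j\Big)_+\Big\}.$$

By lemma C.3, $\sum_i\chi_i\ge2M$, so $\sum_i\omega_i=M+m+1$. At most $m+1$ of the $\omega_i$ lie strictly between $0$ and $1$. Thus, at every $\sigma$:

- at least $M$ of the $\omega_i$ equal $1$;
- at most $M+2m+2$ of them are non-zero;
- $\omega_i\ne0$ implies $|t_i|\ge20\eta$.

*Fitting these atoms.* Let $\Omega=\operatorname{diag}(\omega_i)$ and define

$$v=(I+\Omega E_{VV})^{-1}\Omega t,\qquad r=\Psi w-\Psi v .$$

Both are continuous odd functions of $\sigma$. Since $v=\Omega(t-E_{VV}v)$, the vector $v$ vanishes wherever $\omega$ does. Whenever $\omega_i=1$,

$$\langle\psi_i,r\rangle=t_i-v_i-(E_{VV}v)_i=0. \tag{C.6}$$

From $\|E_{VV}\|\le\delta$ we get $\|v\|\le\|t\|/(1-\delta)$, and so

$$\|\Psi v\|\le\delta\sqrt M,\qquad\|E_{VV}v\|\le\delta^2\sqrt M. \tag{C.7}$$

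*Removing the large gradient entries.* As $w\in\mathcal K$, we have $\|\Phi^T\Psi w\|_\infty\le10\sqrt\eta$. By (C.7), at most $\delta^2M/\eta=\eta^{0.8}M$ entries of $\Phi^T\Psi v$ exceed $\sqrt\eta$ in magnitude. Therefore the continuous odd map $F:\mathbb S^m\to\mathbb R^K$ given by

$$F_k=\operatorname{sign}\langle\phi_k,r\rangle\,\big(|\langle\phi_k,r\rangle|-11\sqrt\eta\big)_+$$

takes only $m$-sparse values.

If $m=0$, then $F$ vanishes identically. Otherwise, let $\Lambda$ be an $m\times K$ Vandermonde matrix with distinct nodes, so that any $m$ of its columns are independent. By (T5), $\Lambda F(\sigma)=0$ for some $\sigma$, and sparsity forces $F(\sigma)=0$. In either case, fix a zero $\sigma$ of $F$.

*Checking definition 3.* Put $h_j=w_j/d_j$ on $B$, $h_i=-v_i/d_i$ on $V$, and $h=0$ elsewhere. Then $\Phi h=r$ and $\|Gh\|_\infty\le11\sqrt\eta$. Let $S$ consist of $M$ indices with $\omega_i=1$. By (C.6), $(Gh)_S=0$.

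By (C.7), all but at most $\eta^{1.6}M$ indices of $S$ have $|(E_{VV}v)_i|\le\eta$. For these, (C.6) gives $|v_i|\ge19\eta$, and hence

$$|h_i|\ge\frac{19\eta}{\sqrt{2\eta}}>11\sqrt\eta\ge\|Gh\|_\infty .$$

On the other hand, since $M>C_1/128$,

$$|\operatorname{supp}h\setminus S|\le M/2+2m+2\le(1-\eta^{1.6})M .$$

Thus $(h,S)$ is a trap. This contradiction proves theorem 3. □

## D. Proof of lemma 5

Write $y=y^n$ and $y^+=y^{n+1}$, both of which are $M$-sparse. Put $d=y^+-y$, $h=u-y^+$ and $f(y)=\|x-\Phi y\|^2$. Let $z=y+G(u-y)$ be the vector that is thresholded. Expanding $\|y^+-z\|^2\le\|y-z\|^2$ gives the descent inequality of [1],

$$f(y)-f(y^+)\ge\|d\|^2-\|\Phi d\|^2\ge\tfrac38\|d\|^2, \tag{D.1}$$

where we used $a(1+\delta)\le5/8$.

Let $S$ be the selected set, and let $T\supset\operatorname{supp}u$ have size $M$. We have

$$Gh=(z-y^+)+(I-G)d .$$

The first term vanishes on $S$. Since $|T\setminus S|=|S\setminus T|$ and $S$ contains the largest entries of $z$, its norm on $T\setminus S$ is at most $\|y^+_{S\setminus T}\|\le\|h_S\|$. The isometry property on $S\cup T$ and $\|I-G\|\le1$ now give

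$$a(1-\delta)\|h\|\le\|(Gh)_{S\cup T}\|\le\|h_S\|+\|d\|,$$

$$a\|h_S\|\le\|(Gh)_S\|+a\delta\|h\|\le\|d\|+a\delta\|h\|.$$

As $a(1-\delta)-\delta\ge a/4$, these imply $\|h\|\le6a^{-2}\|d\|$. Hence

$$f(y^+)\le\tfrac54a\|h\|^2\le45a^{-3}\|d\|^2 .$$

Combining this with (D.1) gives the stated rate. Finally, $a(1-\delta)\|u-y^n\|^2\le f(y^n)$, so $y^n\to u$. □
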